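# ELIMINATION OF RECIRCULATION BY BOUNDARY CONTROL OF THE PLANAR STATIONARY NAVIER-STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Dirichlet control of the two-dimensional stationary Navier-Stokes equations is studied, for arbitrary viscosity and controls supported in an arbitrarily small arc. We consider channels bounded by piecewise smooth walls at rest and by inlets and outlets that join the walls like a Poiseuille profile. The corners are straight, and the body force is smooth and vanishes near them. We prove that some control produces a flow without closed streamlines and without a stagnant region if and only if every corner between two walls has an opening of at least Moffatt's angle, about 146.3°. The main tool is a nonlinear Runge theorem in Lipschitz domains: a local solution near a compact set is a uniform limit of controlled flows, provided that the set has connected complement in the domain and leaves part of the control arc free. The set may contain the whole uncontrolled boundary. Consequences for pointwise state constraints are derived. The size of the controls and the stability of the flows are not addressed.

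*Key words and phrases.* Boundary control, Navier-Stokes equations, state constraints, recirculation, Moffatt eddies, Runge approximation.

## 1. INTRODUCTION

Pointwise state constraints are a natural way to ask a flow not to recirculate. De los Reyes and Yousept [5] studied such constraints for Dirichlet boundary control of the stationary Navier-Stokes equations. They computed flows in a channel with a step, at Reynolds numbers 800 and 1500, with the horizontal velocity bounded below by $-10^{-7}$ in a subdomain. Their existence theorem assumes that an admissible control exists, and their optimality conditions require the viscosity to dominate the convection. This leaves two questions. Which state constraints can a small actuator satisfy at a large Reynolds number? Can it remove recirculation altogether?

We give an answer to both in two dimensions, with no smallness condition. Theorem 2.1 shows that every solution defined near a compact set $K$ is approximated on $K$ by controlled flows, if $K$ has connected complement and does not cover the actuator. Strict feasibility of constraints on such a set is therefore a local question. Theorem 2.2 concerns the channels of Assumption 2.1, which may contain obstacles. It shows that all closed streamlines and stagnant regions can be removed if and only if no corner between two walls is sharper than $\theta_*\approx146.3^\circ$. The viscosity, the inflow rate and the position and length of the actuator play no role.

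The angle $\theta_*$ comes from the separable Stokes flows of Dean and Montagnon [4] and Moffatt [17]. To know that corner eddies occur in *every* nontrivial Navier-Stokes flow, one must exclude flows that vanish to infinite order at the corner. For linear equations, including the biharmonic equation, this was done by Kozlov, Kondrat'ev and Maz'ya [12]. Theorem 2.3 is a nonlinear counterpart, for which we give a direct proof. The main novelty is the converse: sharp corners are the only obstruction, although a control may have to remove large inertial eddies far from the actuator.

Runge theorems for the linear Stokes system can be found in [8, 9]. For the time-dependent Navier-Stokes equations with no-slip walls, global controllability was recently obtained in [10, 15]. Those constructions use controls that vary in time, and they do not produce steady flows. We know of no earlier steady controllability theorem with no-slip walls and large data.

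Our proof adds a large potential flow, as in Coron's return method [3]. We use $\nabla\operatorname{Re}F^n$, where $F$ is rational and $|F|<1$ on $K$ and on the walls. As $n\to\infty$, this flow disappears where $|F|<1$. Where $|F|>1$, it washes out the effect of any body force and carries prescribed vorticity to the curve $|F|=1$, which then behaves like a fully controlled boundary. Its stagnation points are saddles, so it creates no eddies.

Several ingredients have precedents. The closest is the Runge theorem for the $p$-Laplacian of Pellegrino and Teixeira [18], where a rapidly growing solution also imposes a condition on an interface, by a variational mechanism. The freezing of a scalar along the streamlines of a strong drift appears in [2], and for vorticity in a strong strain in [21]. The conformal invariance of advection-diffusion in a potential flow and the error function solution of Lemma 3.3 are classical, see [1]. Removing a cokernel by unique continuation is a standard device, see [6].

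Section 2 states the results. Section 3 proves the approximation theorem, Section 4 treats corners, and Section 5 constructs flows without recirculation. Section 6 returns to state constraints and to the channel with a step.

## 2. PROBLEM STATEMENT

Let $\Omega\subset\mathbb R^2=\mathbb C$ be a bounded connected Lipschitz domain with boundary $\Gamma$, and let $\Gamma_1\subset\Gamma$ be a nonempty open $C^\infty$ arc. Let $\nu>0$ and $f\in\mathbf L^{q_0}(\Omega)$ with $q_0>2$. Let $g\in\mathbf H^{1/2}(\Gamma)$ be smooth on $\Gamma_1$, with $\int_\Gamma g\cdot\vec n=0$. As in [5], the state equation is

$$-\nu\Delta y+(y\cdot\nabla)y+\nabla p=f,\qquad \operatorname{div}y=0\quad\text{in }\Omega,\qquad y|_\Gamma=g+\mathcal Bu. \tag{2.1}$$

Here $u\in\mathcal U=\{u\in\mathbf H^1_0(\Gamma_1):\int_{\Gamma_1}u\cdot\vec n=0\}$, and $\mathcal B$ is extension by zero. We write $\mathcal T$ for the set of pairs $(y,u)\in\mathbf H^1(\Omega)\times\mathcal U$ solving (2.1). A control may have several states.

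We put $a^\perp=(-a_2,a_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$, and $\equiv$ denotes equality up to a gradient. For solenoidal $y$,

$$\mathcal N(y):=-\nu\Delta y+(y\cdot\nabla)y\equiv-\nu\nabla^\perp\operatorname{curl}y+(\operatorname{curl}y)\,y^\perp . \tag{2.2}$$

The $L^2$ product is $(\cdot,\cdot)$, and $V$ is the space of solenoidal fields in $\mathbf H^1_0$. Standard solvability and local regularity results for the Stokes system are used without comment.

**Definition 2.1.** A *local solution* near a compact set $K\subset\overline\Omega$ is a pair $(y_0,p_0)\in\mathbf H^1(N\cap\Omega)\times L^2(N\cap\Omega)$, where $N\supset K$ is open, that solves the differential equations in (2.1) in $N\cap\Omega$ and satisfies $y_0=g$ on $N\cap\Gamma$.

**Theorem 2.1.** *Let $K\subset\overline\Omega$ be compact, with $\Omega\setminus K$ connected and $\Gamma_1\not\subset K$. For every local solution $y_0$ near $K$ and every $\varepsilon>0$, there is $(y,u)\in\mathcal T$ such that $y-y_0$ is continuous on $K$ and $\max_K|y-y_0|<\varepsilon$.*

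To describe streamlines up to the boundary we need more structure.

**Assumption 2.1.**

1. $\Gamma$ consists of finitely many compact $C^\infty$ arcs or closed curves, called sides, which meet at vertices. Near a vertex, $\Omega$ is a sector of opening $\theta\in(0,2\pi)\setminus\{\pi\}$. No vertex lies in $\overline{\Gamma_1}$.
2. Each side is a *wall*, where $g=0$, or a *port*, where $g$ is smooth and $g\cdot\vec n\neq0$ except at the end points. Each component of $\Gamma$ contains a wall.
3. A vertex is either a *corner*, joining two walls, or a *lip*, joining a wall and a port. At a lip, $\theta<\pi$. In Cartesian coordinates centred there, with the wall on the $x_1$-axis, $g=(P(x_2),0)$ nearby, where $P$ is smooth and $P(0)=0\ne P'(0)$.
4. $f\in\mathbf C^\infty(\overline\Omega)$, and $f$ vanishes near the corners.

A *closed streamline* is a nonconstant periodic orbit of $\dot x=y(x)$ in $\Omega$. A *saddle* is a zero of $y$ with $\det\nabla y<0$. Let $z_*=4.493\ldots$ be the first positive root of $\tan z=z$, and define $\theta_*=2.553\ldots\in(0,\pi)$ by

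$$\frac{\sin\theta_*}{\theta_*}=\frac{|\sin z_*|}{z_*}=\max_{\xi\ge\pi}\frac{|\sin\xi|}{\xi}.$$

**Theorem 2.2.** *Let Assumption 2.1 hold and let $\nu>0$. The following are equivalent.*

(i) *Every corner has opening $\theta\ge\theta_*$.*

(ii) *There is $(y,u)\in\mathcal T$, with $u\in\mathbf C_c^\infty(\Gamma_1)$, such that $y$ has no closed streamline and only finitely many zeros in $\Omega$, all of them saddles.*

(iii) *There is $(y,u)\in\mathcal T$ for which almost every fluid particle in $\Omega$ reaches $\Gamma$ in finite time.*

The necessity of (i) follows from a local result.

**Theorem 2.3.** *Let $S$ be a bounded sector of opening $\theta<\theta_*$. Let $y\in\mathbf H^1(S)$ be solenoidal, vanish on the two straight sides and satisfy $\mathcal N(y)\equiv0$. Then either $y$ vanishes near the vertex, or every neighborhood of the vertex contains annuli filled with closed streamlines, of both orientations.*

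## 3. APPROXIMATION OF LOCAL SOLUTIONS

In Sections 3.1–3.3, $O$ is a bounded connected Lipschitz domain and $f\in\mathbf L^{q_0}(O)$. We show that a force vanishing near a suitable compact set can be replaced by boundary data on one small curve.

**3.1. Small changes of the force.**

**Lemma 3.1.** *Let $K\subset\overline O$ be compact, possibly empty, with $O\not\subset K$. Let $Y\in\mathbf H^1(O)$ be solenoidal with $\mathcal N(Y)\equiv f+k^0$, where $k^0\in\mathbf H^{-1}(O)$ vanishes near $K$. There are a finite-dimensional space $Z\subset\mathbf C_c^\infty(O\setminus K)$ and a smooth map $e\mapsto(Y_e,\ell_e)\in(Y+V)\times Z$, defined near $0\in\mathbf H^{-1}(O)$, such that $(Y_0,\ell_0)=(Y,0)$ and*

$$\mathcal N(Y_e)\equiv f+k^0+e+\ell_e .$$

*Moreover, $Y_e-Y\to0$ in $\mathbf C(K)$ if $e\to0$ in $\mathbf L^2$, or if $e\to0$ in $\mathbf H^{-1}$ and $e$ vanishes on a fixed neighborhood of $K$.*

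*Proof.* The derivative $\mathcal N'(Y):V\to V'$ is a compact perturbation of the Stokes operator. Its range is therefore closed, with a finite-dimensional annihilator in $V$. Let $w$ belong to the annihilator and vanish in $O\setminus K$.

Let $N\supset K$ be an open set in which $k^0=0$. In $N\cap O$ the field $Y$ is $C^1$, and

$$-\nu\Delta w-(Y\cdot\nabla)w-\sum_jY_j\nabla w_j\equiv0.$$

Hence local stream functions $\zeta$ of $w$ belong to $H^4_{\rm loc}$ and satisfy $|\Delta^2\zeta|\le C(|\nabla^2\zeta|+|\nabla^3\zeta|)$ locally. A solution of this inequality that vanishes on an open subset of a connected domain vanishes identically [19]. Every component of $N\cap O$ meets $O\setminus K$, since otherwise it would be open and closed in $O$. Thus $w=0$.

Consequently some finite-dimensional $Z\subset\mathbf C_c^\infty(O\setminus K)$ complements the range, and the implicit function theorem gives the map.

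The field $v=Y_e-Y$ solves the Stokes system with force $e+\ell_e-\operatorname{div}(v\otimes Y_e+Y\otimes v)$. In both cases of the last assertion, this force tends to zero in $\mathbf W^{-1,q}$ near $K$ for every $q<\infty$. For some $q>2$, the Stokes problem with prescribed divergence is well posed in $\mathbf W_0^{1,q}(O)$, see [16]. Applying this to $v$ times a cutoff, and using $W^{1,q}\subset C(\overline O)$, proves the assertion. ∎

If $k^0\in\mathbf L^2$, interior regularity shows that $e\mapsto Y_e$ is continuous near $0$ from $\mathbf L^2(O)$ to $\mathbf H^2(O')$, for every $O'\Subset O$.

**3.2. A strong potential flow.** Let $K$ be compact with $\partial O\subset K\subset\overline O$. Assume that $O\setminus K$ is connected, and fix $x_0\in O\setminus K$ and an open set $N\supset K$.

Hilbert's lemniscate theorem [20, Theorem 5.5.8] states that, for a compact plane set with connected complement and any neighborhood of it, some polynomial has modulus $<1$ on the set and $>1$ outside the neighborhood. We apply it in the variable $1/(x-x_0)$ to $K\cup(\widehat{\mathbb C}\setminus O)$. This gives a rational function $F$, with $x_0$ as its only pole, such that

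$$|F|<1\ \text{ on }K\cup(\widehat{\mathbb C}\setminus O),\qquad |F|>1\ \text{ on }\overline O\setminus N.$$

After a small perturbation of the polynomial, the zeros of $F'$ are simple and no critical value has modulus one.

Fix $\rho<1$ such that $|F|<\rho$ on $K\cup(\widehat{\mathbb C}\setminus O)$ and no critical value has modulus in $[\rho,1]$. Fix $R>1$ larger than the moduli of all critical values. Then $Q=\{|F|\ge R\}$ is a smooth closed topological disc around $x_0$, as small as we wish. Put

$$D=O\setminus Q,\qquad G=O\cap\{|F|<1\},\qquad \Sigma=\{|F|=1\},\qquad E=\{1<|F|<R\}.$$

Choose $\chi\in C_c^\infty(O)$ with $\chi=0$ near $K$ and $\chi=1$ near $\{|F|\ge\rho\}$, and set

$$H_n=-\chi\operatorname{Im}F^n,\qquad U_n=\nabla^\perp H_n .$$

On $O\cap\{|F|\le\rho\}$, $H_n$ tends to zero with all derivatives. Where $\chi=1$, we have $U_n=\nabla\operatorname{Re}F^n$.

Remove from $\{\rho<|F|<R\}$ the preimages of finitely many rays from the origin, at least one, which contain all critical values. The coordinates $s+it=\log F$ map each of the finitely many remaining components conformally onto a rectangle $(\log\rho,\log R)\times I$. There

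$$(U_n\cdot\nabla w)\,dx=ne^{ns}(\cos nt\,\partial_sw-\sin nt\,\partial_tw)\,ds\,dt . \tag{3.1}$$

Let $X=\{\varphi\in H^1(D):\varphi=0\text{ on }\partial Q\}$ and

$$a_n(w,\varphi)=\nu(\nabla w,\nabla\varphi)-(wU_n,\nabla\varphi).$$

Since $U_n$ is solenoidal and vanishes near $\partial O$, we have $a_n(w,w)=\nu\|\nabla w\|^2$ on $X$. So $a_n$ is coercive on $X$, uniformly in $n$.

**Lemma 3.2.** *Let $w_n\in X$, and let the functionals $a_n(w_n,\cdot)$ be bounded in $X'$. Then $(w_n)$ is bounded in $X$, and each of its weak limit points vanishes in $E$.*

*Proof.* Boundedness follows from coercivity. Let $w_n\rightharpoonup w$ along a subsequence. Fix a rectangle, a function $\eta\in C_c^\infty((0,\log R)\times I)$ and a smooth $2\pi$-periodic function $\varrho$. The test functions $n^{-1}e^{-ns}\varrho(nt)\eta$ tend to zero in $X$. By (3.1),

$$\int\eta\,\varrho(nt)\,(\cos nt\,\partial_sw_n-\sin nt\,\partial_tw_n)\,ds\,dt\to0 .$$

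In the first term, integrate by parts in $s$ and use $w_n\to w$ in $L^2$. In the second, use the Cauchy-Schwarz inequality. With $\langle\cdot\rangle$ denoting the mean over a period, we get

$$\Big|\langle\varrho\cos\rangle\int w\,\partial_s\eta\Big|\le C\|\eta\|_{L^2}\langle\varrho^2\sin^2\rangle^{1/2}.$$

Take $\varrho\ge0$ of mean one and height $O(1/d)$, supported within distance $d$ of $2\pi\mathbb Z$. As $d\to0$, $\langle\varrho\cos\rangle\to1$ and the right-hand side is $O(d^{1/2})$. Hence $\partial_sw=0$ for $s>0$. Since $w=0$ for $s=\log R$, the claim follows. ∎

Let $\mathcal S$ be the space of smooth functions on $\Sigma$ that vanish near the finitely many end points of the arcs $\{0\}\times I$. Points have zero capacity, so $\mathcal S$ is dense in $H^{1/2}(\Sigma)$. Fix a smooth $\kappa(s)$ that equals one for $s\ge0$ and vanishes near $\log\rho$. For $b\in\mathcal S$, put $\Theta=\kappa(s)b(t)$ in the rectangles and $\Theta=0$ elsewhere.

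**Lemma 3.3.** *For large $n$ there are $\Theta_n\in C^\infty(\overline D)$, depending linearly on $b$, such that $\Theta_n=\Theta$ in $G$, $\Theta_n\to\Theta$ uniformly, and $a_n(\Theta_n,\cdot)$ is bounded in $X'$.*

*Proof.* We work in one rectangle. In the variables $(\hat s,\hat t)=(ns,nt)$, the operator $-\nu\Delta+U_n\cdot\nabla$ becomes $n^2\mathcal L$, up to the conformal factor, where

$$\mathcal L=-\nu\Delta_{\hat s,\hat t}+e^{\hat s}(\cos\hat t\,\partial_{\hat s}-\sin\hat t\,\partial_{\hat t}).$$

For $q=e^{\hat s/2}\sin(\hat t/2)$, one computes $\mathcal L\,j(q)=-\frac14e^{\hat s}(\nu j''+2qj')$. Therefore $J=\frac12(1+\operatorname{erf}(q/\sqrt\nu))$ satisfies $\mathcal LJ=0$.

Let $\beta\in C_c^\infty(-\pi,\pi)$ satisfy $0\le\beta\le1$ and $\beta=1$ on $[-\pi/2,\pi/2]$. Put

$$\tilde J=\beta(\hat t)J+(1-\beta(\hat t))\mathbf 1_{\hat t>0}.$$

Where $\beta'\ne0$, we have $q^2\ge e^{\hat s}/2$. The Gaussian decay of $j'$ thus gives $|\mathcal L\tilde J|\le Ce^{-\hat s}$ for $\hat s\ge0$.

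For $l\in\mathbb Z$ and $|\hat t-2\pi l|\le\pi$, define

$$B_n=b_l^-+(b_l^+-b_l^-)\,\tilde J(\hat s,\hat t-2\pi l),\qquad b_l^\pm=b\big((2l\pm1)\pi/n\big).$$

These pieces join smoothly, and for large $n$ they vanish near the ends of $I$. We have $|B_n-b(t)|\le C/n$, and $|\mathcal LB_n|\le Ce^{-\hat s}/n$ for $\hat s\geq 0$. For $0\le\hat s\le1$, the first and second derivatives of $B_n$ in $(\hat s,\hat t)$ are $O(1/n)$.

Set $\Theta_n=\Theta+\beta_1(\hat s)(B_n-\Theta)$, where $\beta_1$ is smooth, zero for $\hat s\le0$ and one for $\hat s\ge1$. The preceding bounds and (3.1) give

$$|n^2\mathcal L\Theta_n|\le C(1+ne^{-n|s|}).$$

By the trace inequality on the segments $s=\text{const}$, the right-hand side is bounded in $X'$. ∎

**Proposition 3.1.** *Let $\eta>0$. For large $n$ there are bounded linear operators $H^1(D)\times\mathbf L^2(E)\to H^1(D)$, $(W,k)\mapsto\sigma$, such that*

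$$a_n(W+\sigma,\varphi)=\nu(\nabla W,\nabla\varphi)-(k,\nabla^\perp\varphi)_E\qquad\forall\varphi\in X, \tag{3.2}$$

$$\|\sigma\|_{L^4(G)}\le\eta\|W\|_{H^1}+o(1),\qquad\|\sigma\|_{L^4(D)}\le C_\eta\|W\|_{H^1}+o(1). \tag{3.3}$$

*Here $o(1)\to0$ as $n\to\infty$, uniformly for $(W,k)$ in bounded sets.*

*Proof.* Let $\mathcal H:H^{1/2}(\Sigma)\to H^1(G)$ be the harmonic extension with zero Neumann data on $\partial O$. It is well defined because every component of $G$ touches $\Sigma$, and it is compact into $L^4(G)$. Hence there is an orthogonal projection $\Pi$ onto a finite-dimensional subspace of $\mathcal S$ with

$$\|\mathcal H(I-\Pi)(W|_\Sigma)\|_{L^4(G)}\le\eta\|W\|_{H^1}.$$

Apply Lemma 3.3 to $b=\Pi(W|_\Sigma)$. Put $\sigma=\Theta_n+w_n-W$, where $w_n\in X$ is determined by (3.2) and the Lax-Milgram lemma.

Consider data $(W_n,k_n)\rightharpoonup(W,k)$ along any sequence $n\to\infty$. The corresponding functions $b$ converge in the finite-dimensional space. By Lemmas 3.2 and 3.3, a subsequence of the $w_n$ converges weakly to some $w$ that vanishes in $E$. So $\sigma\to\sigma_\infty=\Theta+w-W$ in $L^4(D)$. Passing to the limit in (3.2), for $\varphi$ vanishing near $\overline E$, gives $(\nabla\sigma_\infty,\nabla\varphi)=0$. Therefore

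$$\sigma_\infty=\mathcal H(b-W|_\Sigma)\ \text{ in }G,\qquad\sigma_\infty=\Theta-W\ \text{ in }E.$$

This limit does not depend on $k$, and it is a compact linear function of $W$ with values in $L^4(D)$. The convergence is thus uniform on bounded sets, and (3.3) follows. ∎

**Lemma 3.4.** *There is a constant $C$ with the following property. For each $\eta'>0$ there is a bounded linear operator $\mathcal G:L^4(D)\to W^{2,4}(D)$ with $\Delta\mathcal G\sigma=\sigma$ and*

$$\|\mathcal G\sigma\|_{C^1(\overline G)}\le C\|\sigma\|_{L^4(G)}+\eta'\|\sigma\|_{L^4(E)}.$$

*Proof.* We take

$$\mathcal G\sigma(x)=\frac1{2\pi}\int_D\big(\log|x-\xi|-h_\xi(x)\big)\sigma(\xi)\,d\xi,$$

where $h_\xi$ is harmonic in $\mathbb C\setminus\{x_0\}$ and is zero unless $\xi$ lies in a compact set $E'\subset E$. The Newtonian potential maps $L^3(D)$ to $C^1(\overline D)$. By Hölder's inequality, the contribution of $E\setminus E'$ is as small as required when this set has small measure.

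Let $\xi\in E'$ and $1<c<\min_{E'}|F|$. The set $\{|F|>c\}$ is connected, by the maximum principle, and it contains $\xi$ and $x_0$. So $\log\frac{x-\xi}{x-x_0}$ has a holomorphic branch near $\{|F|\le c\}\subset\widehat{\mathbb C}$. By Runge's theorem, this branch is a uniform limit there of polynomials in $1/(x-x_0)$. Hence $\log|\cdot-\xi|$ can be approximated in $C^1(\overline G)$ by functions $h_\xi$ of the required type. By compactness, $h_\xi$ can be chosen piecewise constant in $\xi$, with finitely many values. ∎

**3.3. The nonlinear problem.** Let $Y\in\mathbf H^1(O)$ be solenoidal with $\mathcal N(Y)\equiv f+k^0$, where $k^0\in\mathbf L^2(O)$ vanishes in $N\cap O$. Let $Y_e$ and $\ell_e$ be given by Lemma 3.1 for the compact set $\overline G\subset N$.

**Theorem 3.1.** *For every small $\delta>0$ there is $C_\delta$ such that, for all $n\ge n(\delta)$, the equation $\mathcal N(y)\equiv f$ has a solution in $D$ of the form*

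$$y=Y_e+U_n+\nabla^\perp(\chi m), \tag{3.4}$$

*with $\|e\|_{\mathbf L^2(O)}\le\delta$, $\|m\|_{C^1(\overline G)}\le\delta$ and $\|m\|_{W^{2,4}(D)}\le C_\delta$. In particular, $y=Y_e$ near $K$ and $y=Y$ on $\partial O$.*

*Proof.* Step 1: The residual. Take $e\in\mathbf L^2(G)$ with $\|e\|\le\delta\le1$, and $k\in\mathbf L^2(E)$. Extend both by zero. Fix $\chi_1\in C_c^\infty(O)$ equal to one on $\operatorname{supp}\chi$, and put $W=\chi_1\operatorname{curl}Y_e$. Then $W$ is bounded in $H^1$ and $Y_e$ in $\mathbf L^4$, independently of $\delta$.

Let $\sigma$ be given by Proposition 3.1. Put $m=\mathcal G\sigma$ and $v=\nabla^\perp(\chi m)$, and define $y$ by (3.4). Every solenoidal field in $\mathbf C_c^\infty(D)$ equals $\nabla^\perp\varphi$ for some $\varphi\in X$, because $Q$ is connected. So (3.2) implies

$$-\nu\nabla^\perp\sigma+(W+\sigma)U_n^\perp\equiv k\quad\text{in }D.$$

We have $\operatorname{curl}(U_n+v)=\sigma+\zeta$, where

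$$\zeta=\Delta H_n+2\nabla\chi\cdot\nabla m+m\Delta\chi-(1-\chi)\sigma .$$

This function is supported in the closure $G_0$ of $O\cap\{\chi\ne1\}$, on which $|F|<\rho$. Expanding (2.2) gives

$$\mathcal N(y)\equiv f+k^0+e+\ell_e+k+\mathcal R, \tag{3.5}$$

$$\mathcal R=-\nu\nabla^\perp\zeta+\zeta U_n^\perp+Wv^\perp+(\sigma+\zeta)(Y_e+v)^\perp .$$

Step 2: Estimates. Testing (3.2) with $(1-\chi)^2\sigma$ yields

$$\|(1-\chi)\sigma\|_{H^1}\le C\|\sigma\|_{L^2(G)}+C\|U_n\|_{\mathbf L^\infty(G_0)}\|W+\sigma\|_{L^2(G)}. \tag{3.6}$$

Put $\epsilon=\|\sigma\|_{L^4(G)}+\|m\|_{C^1(\overline G)}$. Since $\operatorname{supp}\nabla\chi\Subset G$, the $H^2$ norm of $m$ near this set is at most $C\epsilon$. Therefore $\|\zeta\|_{H^1}\le C\epsilon+o(1)$. For $\epsilon\le1$, Hölder's inequality gives

$$\|\mathcal R\|_{\mathbf L^2(G)}\le C_1\epsilon+o(1),\qquad\|\mathcal R\|_{\mathbf L^2(E)}\le C\big(1+\|\sigma\|_{L^4(D)}+\|m\|_{W^{2,4}(D)}\big)^2 .$$

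The second bound uses $\zeta=0$ in $E$. The constant $C_1\ge1$ does not depend on $\delta,\eta,\eta',k$ or $n$.

By (3.3) and Lemma 3.4, we can choose first $\eta$ and then $\eta'$ so that $\epsilon\le\delta/(4C_1)+o(1)$. With these choices, $\|\sigma\|_{L^4(D)}+\|m\|_{W^{2,4}(D)}$ is bounded by a constant plus $o(1)$. Hence

$$\|k^0+\ell_e+\mathcal R\|_{\mathbf L^2(E)}\le M-1+o(1),$$

where $M$ depends on $\delta$ but *not on $k$*. All terms $o(1)$ are uniform for $\|e\|\le\delta$ and $\|k\|\le M$. For large $n$, the map

$$(e,k)\mapsto\big(-\mathcal R|_G,\ -(k^0+\ell_e+\mathcal R)|_E\big)$$

therefore sends the product of these two balls into itself.

Step 3: The fixed point. Fix such an $n$. The triple $(W,\sigma,Y_e)$ depends continuously on $(e,k)$ in $H^1(D)$ and stays bounded there. It is thus relatively compact in $L^4(D)$. Estimate (3.6) also holds for differences, so $\mathcal R\in\mathbf L^2(D)$ depends continuously on this triple in the $L^4$ topology. Since $\ell_e$ lies in a finite-dimensional space, the map is continuous and compact. Schauder's theorem gives a fixed point. As $k^0+\ell_e=0$ in $G$, (3.5) then reads $\mathcal N(y)\equiv f$. ∎

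**3.4. Proof of Theorem 2.1.** Step 1: A pocket behind the actuator. Choose an open arc $\Gamma_2$ with $\overline{\Gamma_2}\subset\Gamma_1\setminus K$. Push $\Gamma$ outwards by a small smooth function that is positive exactly on $\Gamma_2$. This gives a domain $O\supset\Omega$ with $O\setminus K$ connected. We call $O\setminus\overline\Omega$ the *pocket*, and we take $x_0$ and $Q$ inside it.

Extend $f$ by zero. The Stokes solution with data $g$ is smooth up to $\Gamma_1$. Extending its local stream function gives a solenoidal $\hat g\in\mathbf H^1(O)$, smooth near the closed pocket.

Suppose that $y\in\mathbf H^1(D)$ is a solenoidal solution of $\mathcal N(y)\equiv f$ with $y=\hat g$ on $\partial O$. Then $y$ is $H^2$ near $\overline{\Gamma_2}$. So $u=y|_\Gamma-g$ is an $H^1$ function supported in $\overline{\Gamma_2}$. It has zero flux, and hence $(y|_\Omega,u)\in\mathcal T$.

Step 2: Extension of $y_0$. Let $\chi_0$ be a cutoff equal to one near $K$, supported in the neighborhood of Definition 2.1 and away from the pocket. The divergence of $\hat g+\chi_0(y_0-\hat g)$ has mean zero and vanishes near $K$.

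This divergence can be removed by a field in $\mathbf H_0^1(O)$ that vanishes near $K$. To see this, cover its support by finitely many Lipschitz patches away from $K$ and use a partition of unity. On each patch, solve the divergence equation up to a multiple of a smooth bump. The sum of the bumps has mean zero in the connected open set $O\setminus K$, so it is the divergence of a field in $\mathbf C_c^\infty(O\setminus K)$.

We obtain a solenoidal $Y$ with trace $\hat g$ and with $Y=y_0$ near $K$. The force $k^0=\mathcal N(Y)+\nabla(\chi_0p_0)-f\in\mathbf H^{-1}(O)$ vanishes near $K$.

Step 3: Conclusion. Approximate $k^0$ in $\mathbf H^{-1}$ by fields $k_j\in\mathbf C_c^\infty(O)$. After multiplication by a cutoff, they vanish on a fixed neighborhood of $K$. Lemma 3.1 with $e=k_j-k^0$ gives a field within $\varepsilon/2$ of $y_0$ on $K$. Its force differs from $f$ by an element of $\mathbf C_c^\infty(O\setminus K)$. Apply Theorem 3.1 to this field and the compact set $K\cup\partial O$. For small $\delta$, the last assertion of Lemma 3.1 and Step 1 finish the proof. ∎

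## 4. FLOWS NEAR A CORNER

**4.1. Singular exponents.** Let $S_\varrho=\{0<r<\varrho,\ |\phi|<\theta/2\}$ with $\theta\in(0,2\pi)\setminus\{\pi\}$. A function is *clamped* if it vanishes with its gradient on the two straight sides. We write $O_2(r^\beta)$ for a function whose derivatives of order $i\le2$ are $O(r^{\beta-i})$.

The *exponents* are the numbers $\lambda=1+\mu$, where $\mu$ is a zero of

$$(\sin^2\mu\theta-\mu^2\sin^2\theta)/(\mu^2-1)$$

with $\operatorname{Re}\mu>0$. The *singular functions* of $\lambda$ are the clamped biharmonic functions $r^\lambda\sum_j(\log r)^j\varphi_j(\phi)$. They form a space whose dimension is the order of the zero [14, Section 7.1].

We use Kondrat'ev's theorem [11, 13] in the following form. It results from the weighted $L^2$ statement and local $W^{3,10}$ estimates on dyadic annuli.

**(K)** *Let $\psi\in H^2(S_2)$ be clamped, with $\Delta^2\psi=\operatorname{curl}h$ and $\|h\|_{\mathbf L^{10}(S_{2r}\setminus S_r)}\le Ar^{\beta'-14/5}$ for $r\le1$. Let $1<\beta<\beta'$, and let no exponent have real part $\beta$. Then, in $S_1$, $\psi$ is a sum of singular functions with $\operatorname{Re}\lambda<\beta$ and a remainder $O_2(r^\beta)$. The coefficients and the remainder are bounded in terms of $A$ and $\|\psi\|_{H^2}$.*

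The hypothesis on $h$ holds if $|h|\le Cr^{\beta'-3}$. It holds with $\beta'=14/5$ if $h\in\mathbf L^{10}$. The next lemma collects essentially classical facts [4, 14, 17].

**Lemma 4.1.**

(a) *All exponents have real part $>3/2$, and $>2$ if $\theta<\pi$.*

(b) *If $\theta<\theta_*$, all exponents are nonreal and simple. Two distinct exponents with the same real part are conjugate.*

(c) *If $\theta\ge\theta_*$, there is a unique exponent $\lambda$ of least real part. It is real and less than $14/5$. It has a singular function $\Phi=r^\lambda\varphi(\phi)$ without critical points in the open sector and with $\varphi''(\pm\theta/2)>0$. The exponent is simple if $\theta>\theta_*$. If $\theta=\theta_*$, it is double, and a second singular function is $\Phi\log r+r^\lambda\tilde\varphi(\phi)$.*

*Proof.* Put $z=\mu\theta=\xi+i\eta$ and $\kappa=|\sin\theta|/\theta\in(0,1)$. The equation $\sin z=\pm\kappa z$ implies

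$$\sinh^2\eta-\kappa^2\eta^2=\kappa^2\xi^2-\sin^2\xi .$$

The left-hand side increases strictly with $|\eta|$. So $\xi$ determines a root up to conjugation, and nonreal roots require $|\sin\xi|<\kappa|\xi|$. A nonzero multiple root satisfies $\cos z=\pm\kappa$ and is therefore real. The root with least positive real part is the simple solution $\xi_1\in(0,\pi)$ of $\sin\xi=\kappa\xi$.

If $\theta>\pi$, then $\xi_1$ gives the first exponent. The monotonicity of $\sin\xi/\xi$ on $(0,\pi)$ shows that $\xi_1>\theta/2$ and $\xi_1>\theta-\pi$.

If $\theta<\pi$, then $\xi_1=\theta$ corresponds to $\mu=1$ and is discarded. For $\theta<\theta_*$ there is no other positive real root. This proves (a) and (b).

If $\theta_*<\theta<\pi$, then $|\sin z|>\kappa|z|$ on $|\xi|=z_*$. By Rouché's theorem, $\sin^2z-\kappa^2z^2$ has six zeros in the strip $|\xi|<z_*$. They are $0$ (twice), $\pm\theta$ and $\pm\xi_2$, where $\xi_2\in(\pi,z_*)$ solves $\sin\xi=-\kappa\xi$. For $\theta=\theta_*$, Hurwitz's theorem excludes nonreal zeros in the open strip, and $\xi_2=z_*$ is a double zero.

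In all cases of (c), we obtain $\lambda\le1+z_*/\theta_*<14/5$ and

$$\sin\mu\theta+\mu\sin\theta=0,\qquad\pi<(\mu+1)\theta<3\pi,\qquad|\mu-1|\theta<\pi .$$

Set $A=\cos\frac{(\mu-1)\theta}2>0$, $B=-\cos\frac{(\mu+1)\theta}2>0$ and

$$\varphi=A\cos(\mu+1)\phi+B\cos(\mu-1)\phi .$$

Then $\Phi=r^{\mu+1}\varphi$ is biharmonic and clamped, $\varphi(0)>0$, and $\varphi''(\pm\theta/2)=4\mu AB>0$.

The Wronskian of the two cosines is $\pm q(2\phi)$, where $q(t)=\sin\mu t+\mu\sin t$. Now $q(0)=q(\theta)=0$, and

$$q'(t)=2\mu\cos\tfrac{(\mu+1)t}2\cos\tfrac{(\mu-1)t}2$$

changes sign exactly once in $(0,\theta)$. So $q>0$ there, and $\varphi$ and $\varphi'$ have no common zero in $(-\theta/2,\theta/2)$. In the double case, $\partial_\mu\Phi$ is the second singular function. ∎

Put $\Phi_1=\Phi$ if $\theta>\theta_*$, and $\Phi_1=-\partial_\mu\Phi$ if $\theta=\theta_*$.

**Lemma 4.2.** *Let $y=\nabla^\perp\psi\in\mathbf H^1$ solve $\mathcal N(y)\equiv h\in\mathbf L^{10}$ near a corner or a lip, with the boundary values of Assumption 2.1 and $\psi(0)=0$. Then $\psi=O_2(r^{3/2})$. Moreover, for some $\varepsilon>0$,*

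$$\psi=c\,\Phi_1+c'\Phi+O_2(r^{\lambda+\varepsilon})\quad\text{at a corner with }\theta\ge\theta_*,$$

$$\psi=-\tfrac12P'(0)x_2^2+O_2(r^{2+\varepsilon})\quad\text{at a lip},$$

*where $c'=0$ unless $\theta=\theta_*$. All bounds are uniform for bounded $y$ and $h$.*

*Proof.* By Poincaré's inequality at the wall, the fields $y(r\,\cdot)$ are bounded in $\mathbf H^1$ on a fixed annular sector. Local regularity gives $|y|+r|\nabla y|\le C$.

Apply (K) with $\beta'=2$ and $\beta=3/2$. At a corner we apply it to $\psi$, and at a lip to $\psi+\int_0^{x_2}P$. This gives $\psi=O_2(r^{3/2})$, so $(y\cdot\nabla)y$ is bounded. A second application, with $\beta'=14/5$, and Lemma 4.1 give the expansions. ∎

**4.2. Persistence of eddies.**

**Lemma 4.3.** *In the situation of Theorem 2.3, let $y=\nabla^\perp\psi$. If $\psi=O(r^\tau)$ for every $\tau$, then $\psi$ vanishes near the vertex.*

*Proof.* After scaling, the equation $\nu\Delta^2\psi=y\cdot\nabla\Delta\psi$ holds in $S_3$, and $|\nabla^jy|\le C_jr^{-j}$ in $S_2$. For large $\tau$, put

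$$M(\tau)=\max\{2^\tau,\ \sup_{S_2}r^{-\tau}|\psi|\}.$$

Linear elliptic estimates on discs of radius $r/\tau$, intersected with the sector, give

$$|\nabla^j\psi|\le C_j\tau^jM(\tau)r^{\tau-j}\quad\text{in }S_1.$$

Let $w$ be $\psi$ times a radial cutoff that equals one for $r\le1/2$ and zero for $r\ge1$. Put $h=r^4\Delta^2w$. The nonlinearity is quadratic, and the cutoff terms are supported in $r\ge1/2$. Hence

$$|(r\partial_r)^jh|\le C\tau^7M(\tau)^2r^{2\tau},\qquad j\le3. \tag{4.1}$$

The Mellin transform $\hat w(\lambda,\phi)=\int_0^\infty r^{-\lambda-1}w\,dr$ is entire in $\lambda$. It solves

$$(\partial_\phi^2+\lambda^2)(\partial_\phi^2+(\lambda-2)^2)\hat w=\hat h$$

with clamped end conditions. We claim that

$$\|\hat w(\lambda)\|_\infty\le C|\lambda|\,\|\hat h(\lambda)\|_\infty\quad\text{if }\operatorname{Re}(\lambda-1)\theta=l\pi, \tag{4.2}$$

with $C$ independent of the large integer $l$.

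By conjugation we may assume $\operatorname{Im}\lambda\ge0$. Shift the angular interval to $(0,\theta)$ and put $\mu=\lambda-1$. Two convolutions on this interval, with the kernels $e^{i(\mu\pm1)|\phi|}/(2i(\mu\pm1))$, give a particular solution with $C^1$ norm at most $C\|\hat h\|_\infty$.

We correct its even part ($\varsigma=1$) and its odd part ($\varsigma=-1$) by the bounded homogeneous solutions $e^{i(\mu\pm1)\phi}+\varsigma e^{i(\mu\pm1)(\theta-\phi)}$. The resulting $2\times2$ systems have entries $O(|\lambda|)$ and determinants

$$-4e^{i\mu\theta}(\sin\mu\theta+\varsigma\mu\sin\theta).$$

Let $\mu\theta=l\pi+i\eta$, and let $\kappa=\sin\theta/\theta$. The bracket has modulus at least $\max\{\kappa\pi,\ \sinh\eta-\kappa\eta\}\ge ce^\eta$. So the determinants are bounded away from zero, and (4.2) follows.

Choose one of these lines with real part $\tau'\in[2\tau-1-\pi/\theta,\ 2\tau-1]$. By (4.1) and (4.2), $|\hat w|\le C\tau^7M(\tau)^2|\lambda|^{-2}$ on it. Mellin inversion gives

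$$M(\tau')\le C\tau^7M(\tau)^2 .$$

Iterate from a large $\tau_0$. Then $\tau_j$ is comparable to $2^j$, and $\log M(\tau_{j+1})\le2\log M(\tau_j)+C(j+1)$. Hence $M(\tau_j)\le C^{\tau_j}$, that is, $|\psi|\le(Cr)^{\tau_j}$. Letting $j\to\infty$ proves the lemma. ∎

*Proof of Theorem 2.3.* Suppose that $y$ does not vanish near the vertex. By Lemmas 4.2 and 4.3,

$$\beta=\sup\{b:\psi=O_2(r^b)\}\in[3/2,\infty).$$

For $b<\beta$, we have $(y\cdot\nabla)y=O(r^{2b-3})$. So (K) applies with some $\beta'>\beta$. By the definition of $\beta$ and Lemma 4.1(b),

$$\psi=\Psi+O_2(r^{\beta+\varepsilon}),\qquad\Psi=\operatorname{Re}\big(r^{\beta+i\omega}\varphi(\phi)\big),$$

where $\omega>0$ and $\varphi$ is analytic and not identically zero.

On an interval $I$ between consecutive zeros of $\varphi$, write $\varphi=|\varphi|e^{ia}$. By analyticity, $a$ can be chosen continuous on $\overline I$. The set

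$$A=\{\phi\in I,\ |\omega\log r+a(\phi)|<\pi/2\}$$

is bounded and stays away from the vertex. We have $\Psi>0$ in $A$ and $\Psi=0$ on $\partial A$.

With $r_j=e^{-2\pi j/\omega}$, the functions $r_j^{-\beta}\psi(r_j\,\cdot)$ converge to $\Psi$ uniformly on $\overline A$. For large $j$, the maximum of $\psi$ over $r_j\overline A$ therefore exceeds its maximum over $r_j\partial A$. Choose a regular value in between. The outer boundary of a component of the corresponding superlevel set in $r_jA$ is a closed streamline, and so are the neighboring level curves. The same argument for $-\psi$ gives the opposite orientation. ∎

## 5. FLOWS WITHOUT RECIRCULATION

Let Assumption 2.1 and condition (i) of Theorem 2.2 hold. Attach a pocket as in Section 3.4 and extend $f$ smoothly. On the displaced arc, prescribe the value zero if $\Gamma_1$ lies in a wall, and $\hat g$ if it lies in a port. For a small pocket, $O$ again satisfies Assumption 2.1, with the same vertices. We still call the boundary data $g$.

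A *collar* is the intersection of $O$ with a neighborhood of $\partial O$. For a field without zeros in a collar, let $\deg_i$ be its winding number along a simple closed curve in the collar parallel to the $i$-th component of $\partial O$. The curve is oriented with $O$ on its left.

**5.1. The flow near the boundary.** Consider a solenoidal $\mathbf H^1$ field $y$ in a collar, with trace $g$ and $\mathcal N(y)\equiv h\in\mathbf L^{10}$. Its *separation points* are the zeros of $\operatorname{curl}y$ on the open walls. We call $y$ *nondegenerate* if two conditions hold:

- The coefficient $c$ of Lemma 4.2 is nonzero at each corner.
- Near each separation point $h$ is $C^{0,1/2}$, and the zero of $\operatorname{curl}y$ along the wall is simple.

**Lemma 5.1.** *Let $y$ be nondegenerate. Let $y_j$ be solenoidal with trace $g$, and let $y_j\to y$ in $\mathbf H^1$ of a collar. Assume that $\mathcal N(y_j)\equiv h_j$ there, with $h_j$ bounded in $\mathbf L^{10}$, and bounded in $\mathbf C^{0,1/2}$ near each separation point of $y$. Then, for large $j$, $y_j$ is nondegenerate, and $y$ and $y_j$ have no zeros in a collar independent of $j$.*

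*Proof.* By compactness it suffices to argue near each point of $\partial O$. The statement about $y$ itself is the case of a constant sequence. Away from the vertices, the local stream functions $\psi_j$ converge in $C^2$ up to the boundary. Near separation points they converge in $C^3$.

At an interior point of a port we have $g\ne0$, and the claim is clear.

On a wall, use the arc length $t$ and the distance $d$ as coordinates. If $\operatorname{curl}y\ne0$ at the point, then $\partial_d^2\psi_j$ is bounded away from zero nearby. Since $\partial_d\psi_j=0$ on the wall, $\partial_d\psi_j\ne0$ for small $d>0$.

At a separation point, $\partial_d^2\partial_t\psi_j$ is bounded away from zero. So any nearby separation point of $y_j$ is simple. Both $\partial_t\psi_j$ and $\partial_d\partial_t\psi_j$ vanish on the wall, and thus $\partial_t\psi_j\ne0$ for small $d>0$.

At a corner, the uniform bounds of Lemma 4.2 and the uniqueness of the expansion give $c_j\to c\ne0$. Suppose that, along a subsequence, $y_j$ had a zero in $O$ or a separation point at distance $r_j\to0$ from the corner. Divide $\psi_j(r_j\,\cdot)$ by $r_j^\lambda$, and also by $|\log r_j|$ if $\theta=\theta_*$. The result converges to $c\Phi$ in $C^2$ on $\{1/2\le r\le2\}$. By Lemma 4.1(c), this limit has no interior critical point and has nonzero second normal derivative on the walls. The wall argument above then gives a contradiction.

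At a lip the same reasoning applies with the limit $-\frac12P'(0)x_2^2$. Since $\theta<\pi$, its gradient vanishes in the closed sector only on the wall. ∎

**Lemma 5.2.** *There is a nondegenerate solenoidal $Y\in\mathbf H^1(O)$ with trace $g$ and $\deg_iY\ge2$ for all $i$, such that $\mathcal N(Y)\equiv f+k^0$ with $k^0\in\mathbf L^2(O)$ vanishing in a collar.*

*Proof.* Step 1: A model field. We choose local stream functions as follows:

- $\Phi_1$ near a corner;
- $-\int_0^{x_2}P$ near a lip;
- any smooth function with $\nabla^\perp\psi=g$ along a port;
- $\frac12\omega_0(t)d^2$ along a wall.

Here $\omega_0$ is smooth with finitely many zeros, all simple. Near each end of the wall, it has the sign of the wall vorticity of the model at that vertex.

After adjusting constants, these functions agree to first order on $\partial O$ where they overlap. A partition of unity gives a solenoidal field in a collar, with trace $g$. Its separation points are the zeros of $\omega_0$. Since the total flux is zero, it extends to a solenoidal field $Y^0\in\mathbf H^1(O)$, smooth away from the vertices.

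We have $\mathcal N(Y^0)\equiv f+h^0$, with $h^0$ bounded and smooth away from the vertices. Indeed, near a corner $\Delta\nabla^\perp\Phi_1$ is a gradient, and the convective term is bounded because $\lambda>3/2$. By subtracting gradients of smooth functions, we also arrange that $h^0=0$ on the wall near each zero of $\omega_0$. The field $Y^0$ is nondegenerate.

In the frame formed by the tangent and the inner normal, $Y^0$ is homotopic near a wall to $(-\omega_0,\omega_0')$, through fields without zeros. Inserting two further simple zeros into $\omega_0$ therefore raises the degree by one. Each boundary component contains a wall, so we can achieve $\deg_iY^0\ge2$ for all $i$.

Step 2: An exact solution near the boundary. Let $\chi_j$ equal one for $d\le1/j$ and zero for $d\ge2/j$, with $0\le\chi_j\le1$ and $|\nabla\chi_j|\le Cj$. Apply Lemma 3.1 to $Y^0$ with $K=\emptyset$ and $e=-\chi_jh^0$, which tends to zero in $\mathbf L^2$.

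The resulting fields converge to $Y^0$ in $\mathbf H^1$ and locally uniformly. Their forces $f+(1-\chi_j)h^0+\ell_e$ equal $f$ in a collar and are uniformly bounded. They are uniformly Lipschitz near the zeros of $\omega_0$, because $h^0=O(d)$ there. By Lemma 5.1, these fields are nondegenerate for large $j$ and have the same degrees as $Y^0$. ∎

**5.2. Proof of Theorem 2.2.** We first show that (i) implies (ii). Take $Y$ from Lemma 5.2. Apply Theorem 3.1 with $K=\partial O$, and with $N$ so small that $k^0=0$ and $Y\ne0$ in $N\cap O$. Write the solution as $y=U_n+z$. For fixed $\delta$, the field $z$ is bounded in $\mathbf W^{1,4}\subset\mathbf C^{0,1/2}$ away from $\partial O$, uniformly in $n$. As $\delta\to0$, $z$ tends to $Y$ uniformly on compact subsets of $\overline G\cap O$, again uniformly in $n$.

Step 1: For fixed small $\delta$ and large $n$, all zeros of $y$ in $\overline\Omega\cap\{|F|\ge\rho\}$ are saddles.

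For small $\delta$, $z$ is bounded away from zero on $\{\rho\le|F|\le1\}$. By equicontinuity there are $c,\varepsilon>0$, independent of $n$, such that $|z|\ge c$ and $|F'|\ge c$ on $\{\rho\le|F|\le1+\varepsilon\}$.

Let $x_n$ be such zeros along a sequence $n\to\infty$. At $x_n$ we have $n|F|^{n-1}|F'|=|U_n|=|z|\le C$. Put

$$\Lambda_n=|(F^n)''(x_n)|=n|F|^{n-2}\,|(n-1)F'^2+FF''|\,(x_n).$$

If $|F(x_n)|\le1+\varepsilon$, then $n|F(x_n)|^n$ is comparable to one, and $\Lambda_n$ is comparable to $n$. Otherwise $F'(x_n)$ is exponentially small. The zeros of $F'$ are simple, so in that case $\Lambda_n$ is comparable to $n|F(x_n)|^n$.

In both cases $\Lambda_n\ge cn$ and $\Lambda_n\ge cn|F(x_n)|^n$. On the disc of radius $1/\Lambda_n$ around $x_n$, it follows that $|F|^n\le C|F(x_n)|^n$ and $|F'|\le|F'(x_n)|+C/\Lambda_n$. Hence $|U_n|\le C$ on that disc.

Let a tilde denote composition with $\xi\mapsto x_n+\xi/\Lambda_n$. On the unit disc, $\tilde U_n$ is bounded and harmonic. The field $\tilde y$ is bounded and solves

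$$-\nu\Delta\tilde y+\Lambda_n^{-1}\operatorname{div}(\tilde y\otimes\tilde y)\equiv\Lambda_n^{-2}\tilde f .$$

By interior estimates, $\tilde z=\tilde y-\tilde U_n$ is bounded in $C^2$ on the disc of radius $1/2$. Its oscillation is $O(\Lambda_n^{-1/2})$, so $\nabla\tilde z(0)\to0$ by interpolation. Since $\det\nabla\tilde U_n(0)=-1$, we get $\det\nabla\tilde y(0)\to-1$. This proves the claim.

Step 2: There are no other zeros. Choose $\delta_j\to0$, and then $n_j\to\infty$ so large that Step 1 applies. The solutions $y_j$ converge to $Y$ in $\mathbf H^1$ of a collar where $\chi=0$. They also converge uniformly on compact subsets of $O\cap\{|F|\le\rho\}$.

By Lemma 5.1, for large $j$ the field $y=y_j$ has no zero in $O\cap\{|F|\le\rho\}$, and $\deg_iy\ge2$ for all $i$. Its zeros in $\Omega$ thus lie in the compact set $\overline\Omega\cap\{|F|\ge\rho\}\subset D$, where all zeros are saddles. They are therefore finite in number.

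As in Section 3.4, $u=y|_\Gamma-g$ belongs to $\mathcal U$ and is supported in $\overline{\Gamma_2}$. It is smooth because the data are smooth there.

Step 3: There is no closed streamline. Suppose that $\mathcal C\subset\Omega$ is one. The closed pocket lies on one side of $\mathcal C$. Let $A\subset\Omega$ be the part of $O$ on the other side. Its boundary consists of $\mathcal C$ and some components of $\partial O$.

The winding number of $y$ along $\mathcal C$, traversed counterclockwise, is one. Hence the sum of the indices of the zeros of $y$ in $A$ equals

$$1+\sum_i\deg_iy\ \ \text{ if $A$ is inside }\mathcal C,\qquad-1+\sum_i\deg_iy\ \ \text{ if $A$ is outside }\mathcal C .$$

The sums run over those components of $\partial O$. In the second case they include the outer one. Both numbers are therefore positive. But every saddle has index $-1$. This contradiction proves (ii).

Next, assume (ii). The points whose forward trajectory stays in $\Omega$ for all time form a forward invariant set of finite area, and the flow preserves area. By Poincaré's theorem, almost all of these points are recurrent. A recurrent point of a planar flow is stationary or periodic, by the Poincaré-Bendixson argument. So this set has measure zero, which proves (iii).

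Finally, suppose that some corner has opening less than $\theta_*$. Theorem 2.3 applies there to every state. It yields a nonempty open set of particles that are at rest or move periodically. Thus (iii) implies (i). ∎

**Remark 5.1.** The construction uses very large controls and gives no estimate of the least control needed. It also says nothing about the dynamical stability of the flows, or about other states belonging to the same control.

## 6. CONSEQUENCES FOR STATE-CONSTRAINED PROBLEMS

Theorem 2.1 reduces the existence of admissible controls to a condition near the constraint set.

**Corollary 6.1.** *Let $K$ be as in Theorem 2.1 and let $a,b\in\mathbf C(K)$. Suppose that some local solution is continuous on $K$ and satisfies $a<y_0<b$ there. Then some $(y,u)\in\mathcal T$ satisfies $a<y<b$ on $K$.*

If $K\cap\overline{\Gamma_1}=\emptyset$, the converse holds as well, since every state is then a local solution. If $f$ and $g$ vanish near $K$, one may take $y_0=0$. The flow in $K$ can then be made arbitrarily slow, whatever the inflow.

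**6.1. Example 1.** Consider a straight channel with one rectangular step, as in the experiments of [5]. We take $f=0$ and nonzero Poiseuille data at the inlet and the outlet. (The computations in [5] use a stress-free outlet, which is not covered here.) Let $\Gamma_1$ lie in the interior of a wall.

The corner at the foot of the step has opening $\pi/2$. Let $K$ be a small closed sector at this corner, disjoint from $\overline{\Gamma_1}$. For $z_d\in\mathbf L^2(\Omega)$, $\alpha>0$ and $\delta\ge0$, put

$$J(y,u)=\tfrac12\|y-z_d\|^2+\tfrac\alpha2\|u\|_{\mathcal U}^2,\qquad j(\delta)=\inf\{J(y,u):(y,u)\in\mathcal T,\ y_1\ge-\delta\text{ on }K\}.$$

**Corollary 6.2.** *For every $\nu>0$, the constraint $y_1\ge-\delta$ on $K$ is feasible for all $\delta>0$ and infeasible for $\delta=0$. Moreover, $j(\delta)\to\infty$ as $\delta\downarrow0$. The infimum over $\mathcal T$ of the Moreau-Yosida functional $J+\frac\gamma2\|\min(0,y_1)\|^2_{L^2(K)}$ tends to infinity as $\gamma\to\infty$.*

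*Proof.* Feasibility for $\delta>0$ follows from Theorem 2.1 with $y_0=0$.

Every state is real analytic in $\Omega$ and is not identically zero. By Theorem 2.3, it has a closed streamline in $K$. Somewhere on that curve $y_1<0$. So $\delta=0$ is infeasible.

Suppose that one of the two limits fails. Then there is a sequence in $\mathcal T$ with $J$ bounded and $\min(0,y_1)\to0$ in $L^2(K)$. Its boundary data are relatively compact in $\mathbf H^{1/2}(\Gamma)$. Since $\Gamma$ is connected, Hopf's extension [7, Chapter IV] gives an a priori $\mathbf H^1$ bound for the states, locally uniformly in these data. A weak limit belongs to $\mathcal T$ and satisfies $y_1\ge0$ on $K$, which is impossible. ∎

When the constraint region contains the corner, a positive tolerance such as the $10^{-7}$ of [5] is therefore indispensable.

**6.2. Example 2.** Keep these data and modify the foot of the step. A single $45^\circ$ chamfer creates two corners of $135^\circ$, and by Theorem 2.3 every state still has infinitely many eddies. Now round the corner smoothly, or replace it by three corners of $150^\circ$. The remaining corner, at the top of the step, has opening $270^\circ$. Theorem 2.2 then shows that, at every Reynolds number, some control on any given arc produces a flow without closed streamlines. The same conclusion holds for a straight channel containing finitely many smooth obstacles at rest, even if the actuator touches none of them.
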